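\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sspan}{span}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\tcut}{t_{\mathrm{cut}}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\SE}{\mathrm{SE}}
\newcommand{\SH}{\mathrm{SH}}
\newcommand{\Hl}{\vec{H}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\theoremstyle{plain}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Time-reversing symmetries\\ and equioptimality of geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

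\begin{document}

\maketitle

\begin{abstract}
A geodesic is equioptimal if its cut time does not depend on the choice of the starting point on it.
Yu.\,L.~Sachkov observed this property in the solved left-invariant sub-Riemannian problems, and we find its reason.
We consider complete Riemannian manifolds, and complete analytic sub-Riemannian manifolds where an abnormal and a non-abnormal minimizer never have the same ends.
We prove that all non-abnormal geodesics are equioptimal if and only if any two non-abnormal minimizers with common ends make equal angles at the two ends.
This is the case whenever such ends can be interchanged by an isometry, in particular when the cut locus of a left-invariant problem consists of fixed points of time-reversing symmetries.
For simply connected analytic Riemannian surfaces we prove the converse: equioptimality forces these isometries to exist.
Finally, all normal geodesics of a free Carnot group are equioptimal if and only if the group has step at most two or is the Cartan group.
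\end{abstract}

\section*{Introduction}

A left-invariant sub-Riemannian problem (see~\cite{abb}) on a connected Lie group $G$ is given by a Euclidean subspace $\Delta$ that generates the Lie algebra $\g$. For a point $q\in G$ one looks for a control $u\in L^\infty([0,T],\Delta)$ and a Lipschitz curve $g:[0,T]\to G$ such that
\begin{equation}
\label{eq-problem}
\int_0^T|u(t)|\,dt\to\min,\qquad \dot g(t)=dL_{g(t)}u(t),\qquad g(0)=\id,\qquad g(T)=q,
\end{equation}
where $L_g$ is the left shift. For $\Delta=\g$ the problem is Riemannian.

Most of our arguments need no group structure. Throughout the paper $M$ is a connected complete manifold with distance $d$, either smooth Riemannian or real-analytic sub-Riemannian (with a bracket generating distribution $\Delta$ of constant rank). \emph{An isometry} is a diffeomorphism preserving $\Delta$ and the scalar product. Let $\pi:T^*M\to M$ be the projection, let $H(\lambda)=\frac12\bigl|\lambda|_\Delta\bigr|^2$ be the Hamiltonian of Pontryagin maximum principle, and let $e^{t\Hl}$ be its flow.

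By \emph{a geodesic} we mean a normal one, i.e., a curve $\gamma=\pi\circ\lambda:\R\to M$, where $\lambda(t)=e^{t\Hl}\lambda(0)$ and $H(\lambda)=\frac12$. The curve $\lambda$ is \emph{a lift} of $\gamma$. \emph{A minimizer} is a non-constant shortest curve parametrized by arc length. A curve is \emph{abnormal} if it is a critical point of the endpoint map. In the Riemannian case there are no such curves. In the analytic case either all arcs of a geodesic are abnormal or none of them is. A non-abnormal minimizer is an arc of a geodesic, and its lift is unique.

\begin{definition}
\emph{The cut time} of a geodesic $\gamma$ at $\tau\in\R$ is
$$
\tcut(\gamma,\tau)=\sup\{T>0\ |\ \gamma|_{[\tau,\tau+T]}\text{ is a minimizer}\}\in(0,+\infty].
$$
If this number $T$ is finite, then $(\gamma(\tau),\gamma(\tau+T))$ is \emph{a cut pair}. The geodesic is \emph{equioptimal} if $\tcut(\gamma,\tau)$ does not depend on $\tau$.
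\end{definition}

For problem~\eqref{eq-problem} the cut time is a function of the initial covector $p\in\g^*$. Equioptimality of all geodesics means that this function is a first integral of the vertical part of the Hamiltonian system.

The usual way to find the cut time is to look for points where symmetric geodesics meet. We need two more definitions.

\begin{definition}
\emph{A Maxwell pair} is a pair of points joined by at least two non-abnormal minimizers.
\end{definition}

\begin{definition}
\emph{A symmetry of type}~(a), respectively \emph{of type}~(b), of problem~\eqref{eq-problem} is an automorphism, respectively an anti-automorphism, $S$ of the group $G$ whose differential $\sigma=d_{\id}S$ maps $\Delta$ isometrically onto itself.
\end{definition}

These are the two types in the general construction of symmetries of the exponential map due to A.\,V.~Podobryaev~\cite{pod-sym}. Symmetries of type~(b) reverse time. Indeed, if $g(t)$ goes from $\id$ to $q$ with a control $u(t)$, then $S(g(T-t)^{-1}q)$ goes from $\id$ to $S(q)$ with the control $\sigma u(T-t)$.

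The notion of equioptimality is due to Yu.\,L.~Sachkov~\cite{sachkov-hom}. He noticed that it holds in the left-invariant sub-Riemannian problems that have been solved completely. Known cases include the following.
\begin{enumerate}
\item \label{it-hom} Spaces whose geodesics are orbits of one-parameter groups of isometries. Among them are weakly symmetric spaces, where any two points can be interchanged by an isometry (J.~Berndt, O.~Kowalski, L.~Vanhecke~\cite{bkv}, and A.\,V.~Podobryaev~\cite{pod-hom} in the sub-Riemannian case).
\item \label{it-se2} The group $\SE_2$ of motions of the plane (Yu.\,L.~Sachkov~\cite{sachkov-se2}).
\item \label{it-sh2} The group $\SH_2$ with its standard sub-Riemannian structure (Ya.\,A.~Butt, Yu.\,L.~Sachkov, A.\,I.~Bhatti~\cite{sh2}) and with the Riemannian metric of the geometry Sol (M.\,P.~Coiculescu, R.\,E.~Schwartz~\cite{sol}, see also M.~Troyanov~\cite{troyanov}).
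\item \label{it-engel} The Engel group (A.\,A.~Ardentov, Yu.\,L.~Sachkov~\cite{engel-1,engel-2}).
\item \label{it-cartan} The Cartan group, i.e., the free Carnot group of rank 2 and step 3 (A.\,A.~Ardentov, E.~Hakavuori~\cite{cartan}).
\end{enumerate}

In case~\ref{it-hom} all arcs of a geodesic of a given length are congruent, so equioptimality is clear. In cases~\ref{it-se2}--\ref{it-cartan} such arcs are in general not congruent. There the property is read off from a formula for the cut time that is obtained by computations with elliptic functions. According to~\cite[Remark~2]{pod-hom}, no reason for the phenomenon was known.

We show that the reason lies in the symmetries of type~(b). The proof in~\cite{pod-sym} compares the flows of the left- and right-invariant Hamiltonians. We study the flow of their difference, which slides an arc along its geodesic, and apply it not only to covectors of minimizers but also to their convex combinations.

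Section~\ref{section-results} contains a criterion of equioptimality, the theorem on symmetries, its converse for surfaces, and the answer for free Carnot groups. The first two results are proved in Section~\ref{section-proof}, and the third one in Section~\ref{section-surfaces}. Section~\ref{section-carnot} deals with Carnot groups, where Sachkov's observation turns out to have a sharp boundary.

\section{\label{section-results}The main results}

We use the following condition on $M$.
\begin{enumerate}
\item[(N)] No two points are joined both by an abnormal minimizer and by a non-abnormal one.
\end{enumerate}
It holds for all Riemannian and all contact structures, since they have no abnormal minimizers. It also holds for the Engel and Cartan groups. There an abnormal minimizer projects to a straight segment of the horizontal plane, so it is the only minimizer between its ends.

\begin{theorem}
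\label{th-criterion}
Assume that $M$ satisfies {\rm(N)}. Then the following statements are equivalent.\\
{\rm(i)} Every non-abnormal geodesic is equioptimal.\\
{\rm(ii)} Any two non-abnormal minimizers $\gamma_1,\gamma_2:[0,T]\to M$ from a point $x$ to a point $y$ make equal angles at $x$ and at $y$:
$$
\langle\dot\gamma_1(0),\dot\gamma_2(0)\rangle=\langle\dot\gamma_1(T),\dot\gamma_2(T)\rangle.
$$
{\rm(iii)} If $\lambda_1,\dots,\lambda_k:[0,T]\to T^*M$ are lifts of non-abnormal minimizers from a point $x$ to a point $y$, and
$$
\xi=\sum a_i\lambda_i(0),\qquad \eta=\sum a_i\lambda_i(T),\qquad a_i\geqslant0,\qquad\sum a_i=1,
$$
then $d(\pi e^{\tau\Hl}\xi,\,\pi e^{\tau\Hl}\eta)=T$ for all $\tau$ close to zero.

If these statements hold and $M$ has no abnormal minimizers, then the equality in {\rm(iii)} holds for all $\tau\in\R$.
\end{theorem}

\begin{theorem}
\label{th-symmetry}
Assume that $M$ satisfies {\rm(N)} and that the two points of every Maxwell pair can be interchanged by an isometry. Then every non-abnormal geodesic is equioptimal.
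\end{theorem}

\begin{remark}
In contrast to weak symmetry, the hypothesis concerns only a set of pairs of measure zero, and the isometry group need not be transitive. We do not assume that isometries act transitively on the minimizers of a Maxwell pair. Nothing is assumed about the number of these minimizers, about conjugate points, or about integrability of the geodesic flow.
\end{remark}

\begin{remark}
It is essential that the isometry interchanges the points. On a paraboloid of revolution the cut locus of a point lies on the opposite meridian, so both points of any Maxwell pair are fixed by a reflection. But a geodesic through the vertex is not equioptimal: its cut time at the vertex is infinite, and its long arcs centered at the vertex are not minimizers.
\end{remark}

\begin{corollary}
\label{crl-groups}
Assume that problem~\eqref{eq-problem} satisfies {\rm(N)} and that for every Maxwell pair $(\id,q)$ the point $q$ is fixed by a symmetry of type~{\rm(b)}. Then every non-abnormal geodesic $\gamma$ is equioptimal. If its cut time $T$ is finite, then at least one of the following holds:\\
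{\rm(1)} every time shift of the control of $\gamma$ is induced by a symmetry of type~{\rm(a)};\\
{\rm(2)} for all $\tau$ outside a discrete set, the minimizer $\gamma(\tau)^{-1}\gamma(\tau+t)$, $t\in[0,T]$, is taken by a symmetry of type~{\rm(b)} to a different minimizer with the same ends.
\end{corollary}

In other words, in case~(2) the cut time equals the first Maxwell time given by the symmetries, for all starting points outside a discrete set.

\begin{proof}
If $S$ is a symmetry of type~(b) and $S(q)=q$, then $g\mapsto qS(g)^{-1}$ is an isometry that interchanges $\id$ and $q$. By left-invariance Theorem~\ref{th-symmetry} applies.

A symmetry of a given type is determined by the orthogonal map $\sigma|_\Delta$, and the symmetries of type~(b) form a compact set. So the union of their fixed sets is closed. By Lemma~\ref{lemma-closure} below it contains the point $\gamma(\tau)^{-1}\gamma(\tau+T)$ for every $\tau$.

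Let $u$ be the control of $\gamma$. Call $c\in\R$ a center if $u(2c-t)\equiv\sigma u(t)$ for some symmetry of type~(b). Since $u$ is analytic, the conclusion of~(2) holds at $\tau$ whenever $\tau+T/2$ is not a center. The set of centers is closed and is symmetric with respect to each of its points. Hence it is discrete or equal to $\R$. In the latter case compositions of two symmetries of type~(b) give all time shifts of $u$.
\end{proof}

\begin{example}
The hypotheses of Corollary~\ref{crl-groups} hold in cases~\ref{it-se2}--\ref{it-cartan} of the Introduction. For $\SE_2$ and $\SH_2$ the cut loci found in~\cite{sachkov-se2,sh2,sol} lie in the fixed sets of symmetries of type~(b) described in~\cite[Section~3]{pod-sym}. For the Engel and Cartan groups the minimizer is unique outside the sets $\{xz=0\}$ and $\{zV=0\}$, in the notation of~\cite{engel-1} and~\cite{cartan}. These sets are unions of fixed sets of symmetries of type~(b). Thus in all these problems equioptimality follows from the position of the cut locus alone.
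\end{example}

In dimension two the symmetries are also necessary.

\begin{theorem}
\label{th-surfaces}
Let $M$ be a complete simply connected real-analytic Riemannian surface. All geodesics of $M$ are equioptimal if and only if the two points of every cut pair can be interchanged by an isometry. In this case either $M$ has no cut pairs or it has a non-zero Killing vector field.
\end{theorem}

For example, a triaxial ellipsoid has geodesics that are not equioptimal. On an oblate ellipsoid of revolution all geodesics are equioptimal, because the cut locus of a point lies on the antipodal parallel (see~\cite{sinclair-tanaka}).

The last theorem does not assume condition~(N). It shows that among free Carnot groups equioptimality holds only in the cases where it was already known.

\begin{theorem}
\label{th-free}
All geodesics of the free Carnot group of rank $r\geqslant2$ and step $s$ are equioptimal if and only if $s\leqslant2$ or $(r,s)=(2,3)$. In all other cases there is a geodesic whose cut time is infinite at some of its points and finite at some others.
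\end{theorem}

\begin{remark}
Theorems~\ref{th-criterion} and~\ref{th-symmetry} say nothing about abnormal geodesics, and we do not know whether condition~(N) can be removed from them.
\end{remark}

\section{\label{section-proof}Proof of Theorems~\ref{th-criterion} and~\ref{th-symmetry}}

A function $f$ on a manifold $N$ is \emph{semiconcave} if locally, in coordinates, it is the sum of a concave function and a smooth one. Its \emph{superdifferential} $D^+f(q)\subset T^*_qN$ consists of the differentials at $q$ of the smooth functions that touch $f$ from above at $q$. This is a non-empty compact convex set. It equals the convex hull of the limits of $df(q_j)$, where $q_j\to q$ are points of differentiability~\cite[Chapter~3]{cannarsa-sinestrari}. The set
$$
\Lambda_f=\{(q,p)\in T^*N\ |\ p\in D^+f(q)\}
$$
is closed in $T^*N$. We will often use the following consequence of the definition: if $q(\tau)$ is a smooth curve and $f(q(\tau))$ is differentiable at some $\tau$, then
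\begin{equation}
\label{eq-chain}
\frac{d}{d\tau}f(q(\tau))=p(\dot q(\tau))\qquad\text{for all}\quad p\in D^+f(q(\tau)).
\end{equation}

Denote by $\Omega\subset M\times M$ the set of pairs of distinct points that are not joined by an abnormal minimizer. Under condition~(N) this is exactly the set of pairs of ends of non-abnormal minimizers. For $(x,y)\in\Omega$ and $T=d(x,y)$ put
$$
P(x,y)=\{(-\lambda(0),\lambda(T))\ |\ \lambda\text{ is the lift of a minimizer from }x\text{ to }y\}.
$$
The first lemma collects known facts.

\begin{lemma}
\label{lemma-known}
The set $\Omega$ is open, and the union of the sets $P(x,y)$ over a compact subset of $\Omega$ is compact. The distance $d$ is semiconcave on $\Omega$, and $D^+d(x,y)=\conv P(x,y)$.
\end{lemma}

\begin{proof}
Take minimizers whose ends converge to distinct points $x,y$. A subsequence converges to a minimizer $\gamma$ from $x$ to $y$, uniformly and with weak convergence of controls. The adjoint equation of the maximum principle is linear in the covector. Hence, if these minimizers have abnormal lifts, or normal lifts tending to infinity, then after normalization a subsequence of the lifts converges to an abnormal lift of $\gamma$. This gives the first two assertions.

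The distance is semiconcave on any open set of pairs of distinct points that are not joined by abnormal minimizers (P.~Cannarsa, L.~Rifford~\cite{cannarsa-rifford}; in this form see~\cite[Section~5]{figalli-rifford}). The endpoint map is a submersion at a non-abnormal minimizer. So this minimizer belongs to a smooth family of admissible curves parametrized by their ends, and the first variation formula gives $P(x,y)\subset D^+d(x,y)$. In particular, at a point of differentiability the differential of $d$ belongs to $P$. By compactness so do the limits of such differentials, and this gives $D^+d(x,y)\subset\conv P(x,y)$.
\end{proof}

In the Riemannian case the next lemma is due to R.\,L.~Bishop~\cite{bishop}.

\begin{lemma}
\label{lemma-closure}
Every cut pair $(x,y)\in\Omega$ belongs to the closure of the set of Maxwell pairs.
\end{lemma}

\begin{proof}
Suppose not. Then every point $y'$ close to $y$ is joined with $x$ by a unique minimizer. Let $\lambda_{y'}$ be its lift. The map $y'\mapsto d(x,y')\lambda_{y'}(0)\in T_x^*M$ is injective, and it is continuous by Lemma~\ref{lemma-known}. By invariance of domain its image is open. So the image contains $(d(x,y)+\varepsilon)\lambda_y(0)$ for small $\varepsilon>0$. This means that the geodesic from $x$ through $y$ is minimizing beyond $y$, a contradiction.
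\end{proof}

We need two properties of an arbitrary semiconcave function $f$ on a manifold $N$ of dimension $n$. Both are local. Adding a smooth function to $f$ changes $\Lambda_f$ by a symplectomorphism that translates each fiber. Therefore in the proofs we may assume that
\begin{equation}
\label{eq-model}
N=\R^n\quad\text{and the function}\quad f(q)+|q|^2\quad\text{is concave.}
\end{equation}

The first property combines the parametrization of G.\,J.~Minty~\cite{minty} with the invariance of Lipschitz Lagrangian graphs that lie in an energy level. Both ideas are familiar in weak KAM theory, cf.~\cite{arnaud}.

\begin{lemma}
\label{lemma-invariance}
The set $\Lambda_f$ is a topological manifold of dimension $n$. Suppose that a smooth function $E$ on $T^*N$ vanishes on $\Lambda_f$. Then every trajectory $(q(\tau),p(\tau))$ of the Hamiltonian vector field $\vec E$ in $T^*N$ that meets $\Lambda_f$ lies in $\Lambda_f$, and $\frac{d}{d\tau}f(q(\tau))=p(\tau)(\dot q(\tau))$ along it.
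\end{lemma}

\begin{proof}
Assume~\eqref{eq-model} and put $\varphi(z)=\max_q\bigl(f(q)-\frac12|q-z|^2\bigr)$. The maximum is attained at the unique point $q=q(z)$ such that $q-z\in D^+f(q)$. By concavity the map $q(z)$ is Lipschitz, and $\nabla\varphi(z)=q(z)-z$. Thus in the canonical coordinates $(z,p)=(q-p,p)$ the set $\Lambda_f$ is the graph of the Lipschitz map $\nabla\varphi$. This proves the first assertion.

Write $E$ in these coordinates. We have $E(z,\nabla\varphi(z))=0$. At almost every point the map $\nabla\varphi$ has a symmetric derivative $D^2\varphi$, and there
\begin{equation}
\label{eq-derivative}
E_z+(D^2\varphi)E_p=0.
\end{equation}
The local flow of the Lipschitz equation $\dot z=E_p(z,\nabla\varphi(z))$ is bi-Lipschitz, so it preserves the class of sets of measure zero. By Fubini's theorem, on almost every trajectory equality~\eqref{eq-derivative} holds for almost all $\tau$. For such a trajectory the Lipschitz function $p(\tau)=\nabla\varphi(z(\tau))$ satisfies $\dot p=-E_z$. Hence $(z(\tau),p(\tau))$ is a trajectory of $\vec E$. By continuous dependence on the initial point the same is true for all initial points.

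So the set of instants at which a trajectory of $\vec E$ belongs to $\Lambda_f$ is open. It is also closed. The last assertion follows from~\eqref{eq-chain}, since $f(q(\tau))$ is locally Lipschitz and $p(\tau)(\dot q(\tau))$ is continuous.
\end{proof}

The second property comes from a theorem of E.~Asplund~\cite{asplund}: \emph{if a point of a compact convex set in a Euclidean space lies in a face of dimension at most $j$, then it is a limit of points that lie in exposed faces of dimension at most $j$.} An exposed face is the intersection of the set with a supporting hyperplane.

\begin{lemma}
\label{lemma-boundary}
Let $\dim D^+f(q)=k\geqslant1$, and let $p$ belong to the relative boundary of $D^+f(q)$. Then $(q,p)$ is a limit of points $(q_j,p_j)\in\Lambda_f$ with $\dim D^+f(q_j)<k$.
\end{lemma}

\begin{proof}
Assume~\eqref{eq-model} and put $h(p')=\max_{q'}(f(q')-\langle p',q'\rangle)$. This is a convex $C^1$ function on $\R^n$ with compact sublevel sets, and
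$$
p'\in D^+f(q')\quad\Longleftrightarrow\quad\nabla h(p')=-q'.
$$
So the tangent hyperplane of slope $-q'$ touches the graph of $h$ exactly over $D^+f(q')$.

Choose a number $c$ greater than all values of $h$ on $D^+f(q)$, and consider the compact convex set $K=\{(p',t)\ |\ h(p')\leqslant t\leqslant c\}$. The point $(p,h(p))$ lies on the relative boundary of a $k$-dimensional face of $K$. Hence it lies in a face of smaller dimension. By Asplund's theorem it is a limit of points of exposed faces of dimension less than $k$. For large $j$ these points have the form $(p_j,h(p_j))$ with $h(p_j)<c$. At such a point the only supporting hyperplane is the tangent one. The corresponding face has the same dimension as $D^+f(q_j)$, where $q_j=-\nabla h(p_j)$. It remains to note that $q_j\to q$.
\end{proof}

From now on $N=\Omega$, $f=d$ and $\Lambda=\Lambda_d$. We write covectors on $M\times M$ as $(-\xi,\eta)$ and put
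$$
E(-\xi,\eta)=H(\eta)-H(\xi).
$$
On a Lie group, after the reduction $(x,y)\mapsto x^{-1}y$, this is the difference of the left- and right-invariant Hamiltonians. Since $H$ is a quadratic form on each fiber, the trajectories of $\vec E$ are
\begin{equation}
\label{eq-flow}
\tau\mapsto(-e^{\tau\Hl}\xi,\ e^{\tau\Hl}\eta),
\end{equation}
and $p(\dot q)=2E$ along them. If $p_i\in P(x,y)$ correspond to minimizers $\gamma_i$, then
\begin{equation}
\label{eq-angles}
E\Bigl(\sum a_ip_i\Bigr)=\frac12\sum_{i,j}a_ia_j\bigl(\langle\dot\gamma_i(T),\dot\gamma_j(T)\rangle-\langle\dot\gamma_i(0),\dot\gamma_j(0)\rangle\bigr).
\end{equation}
The terms with $i=j$ vanish. So by Lemma~\ref{lemma-known} statement~(ii) is equivalent to the equality $E|_\Lambda=0$.

\begin{proof}[Proof of Theorem~\ref{th-criterion}]
(i) $\Rightarrow$ (ii). Extend $\gamma_1$ to a geodesic. It is equioptimal, so $d(\gamma_1(\tau),\gamma_1(\tau+T))=T$ for all $\tau$. By~(N) we have $(x,y)\in\Omega$. Apply~\eqref{eq-chain} at $\tau=0$ to the element of $P(x,y)$ that corresponds to $\gamma_2$. We obtain
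$$
0=\langle\dot\gamma_2(T),\dot\gamma_1(T)\rangle-\langle\dot\gamma_2(0),\dot\gamma_1(0)\rangle.
$$

(ii) $\Rightarrow$ (iii). We have $E|_\Lambda=0$ and $(-\xi,\eta)\in\Lambda$. By Lemma~\ref{lemma-invariance} the trajectory~\eqref{eq-flow} stays in $\Lambda$ as long as its projection stays in the open set $\Omega$. The derivative of $d$ along it equals $2E=0$. If there are no abnormal minimizers, then $\Omega$ is the complement of the diagonal. A curve on which $d=T$ cannot leave this set, so the equality holds for all $\tau$.

(iii) $\Rightarrow$ (i). Fix a non-abnormal geodesic $\gamma$ and $T>0$. The set of $\tau$ such that $\gamma|_{[\tau,\tau+T]}$ is a minimizer is closed. By~(iii) with $k=1$ it is open. Hence it is empty or equal to $\R$, which means that $\gamma$ is equioptimal.
\end{proof}

The next proposition says that a failure of equioptimality is always seen at a pair where the inequality between the angles goes in one direction only.

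\begin{proposition}
\label{prop-sign}
If $E|_\Lambda\neq0$, then there is a Maxwell pair $(x,y)$ such that $E$ is not identically zero on $D^+d(x,y)$ and does not change sign on this set.
\end{proposition}

\begin{proof}
Among the sets $C=D^+d(x,y)$, $(x,y)\in\Omega$, on which $E$ is not identically zero, choose one of minimal dimension $k$. Since $E$ vanishes on $P(x,y)$, we have $k\geqslant1$, and $(x,y)$ is a Maxwell pair. By Lemma~\ref{lemma-boundary} and the minimality of $k$, the function $E$ vanishes on the relative boundary of $C$.

Suppose that $E(p)>0>E(p')$ for some $p,p'\in C$. The line through $p$ and $p'$ meets $C$ in a segment. The function $E$ vanishes at both ends of this segment and at a point between $p$ and $p'$. But on this line $E$ is a non-zero polynomial of degree at most two. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-symmetry}]
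Let an isometry $I$ interchange the points of a Maxwell pair $(x,y)$. If $\gamma(t)$ is a minimizer from $x$ to $y$, then so is $I(\gamma(T-t))$. This operation interchanges the angles between minimizers at $x$ and at $y$. By~\eqref{eq-angles} the set of values of $E$ on $D^+d(x,y)$ is symmetric with respect to zero. Now Proposition~\ref{prop-sign} gives $E|_\Lambda=0$, and Theorem~\ref{th-criterion} applies.
\end{proof}

\section{\label{section-surfaces}Proof of Theorem~\ref{th-surfaces}}

On a Riemannian manifold every Maxwell pair is a cut pair, so the ``if'' part follows from Theorem~\ref{th-symmetry}.

Let $M$ be a complete simply connected analytic Riemannian manifold whose geodesics are all equioptimal. For the moment its dimension is arbitrary. We identify covectors with vectors. For $x\neq y$ denote by $V(x,y)\subset T_xM$ the set of initial velocities of minimizers from $x$ to $y$. By statement~(ii) of Theorem~\ref{th-criterion} the correspondence $\dot\gamma(0)\mapsto\dot\gamma(T)$ extends to a linear isometric map
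$$
A_{x,y}:\sspan V(x,y)\to T_yM.
$$
So $\Lambda$ consists of the covectors $(-\xi,A_{x,y}\xi)$ with $\xi\in\conv V(x,y)$. We denote such a point of $\Lambda$ by $(x,y,\xi)$.

Call the point $(x,y,\xi)$ \emph{degenerate} if $\xi$ is a convex combination of vectors of $V(x,y)$ that lie in a proper linear subspace of $T_xM$. By Carath\'eodory's theorem and Lemma~\ref{lemma-known}, degenerate points form a closed subset of $\Lambda$. At a non-degenerate point the set $V(x,y)$ spans $T_xM$.

\begin{lemma}
\label{lemma-isometry}
If $(x,y,\xi)\in\Lambda$ is non-degenerate, then there is an isometry $\Phi$ of $M$ with $\Phi(x)=y$ and $d_x\Phi=A_{x,y}$.
\end{lemma}

\begin{proof}
Define the analytic map $\Phi=\exp_y\circ A_{x,y}\circ\exp_x^{-1}$ on a small ball centered at $x$. Let $C$ be a small convex neighborhood of $\xi$ in $\conv V(x,y)$. It spans $T_xM$. Hence for small $\varepsilon>0$ the points
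$$
x'=\exp_x(\tau\xi'),\qquad\xi'\in C,\qquad0<\tau<\varepsilon,
$$
cover a non-empty open set $U$. By Lemma~\ref{lemma-invariance} the flow~\eqref{eq-flow} takes $(x,y,\xi')$ in time $\tau$ to a point of $\Lambda$ over the pair $(x',\Phi(x'))$. If $C$ and $\varepsilon$ are small, then this point is non-degenerate. So $V(x',\Phi(x'))$ spans $T_{x'}M$ for $x'\in U$.

By statement~(iii) the function $d(x',\Phi(x'))$ is constant on $U$. Then~\eqref{eq-chain} gives
$$
\langle A_{x',\Phi(x')}v,\ d_{x'}\Phi(w)\rangle=\langle v,w\rangle,\qquad v\in V(x',\Phi(x')),\quad w\in T_{x'}M.
$$
It follows that $d_{x'}\Phi=A_{x',\Phi(x')}$. Thus $\Phi$ preserves the metric on $U$, and by analyticity on the whole ball. An isometry between connected open subsets of a complete simply connected analytic Riemannian manifold extends to a global one~\cite[Chapter~VI, Section~6]{kobayashi-nomizu}.
\end{proof}

Now let $\dim M=2$. Consider the open subset
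$$
\Lambda^\circ=\{(x,y,\xi)\in\Lambda\ |\ 0<|\xi|<1\}
$$
of the four-dimensional topological manifold $\Lambda$. It projects onto the set of Maxwell pairs. A point of $\Lambda^\circ$ is degenerate if and only if both vectors $\pm\xi/|\xi|$ belong to $V(x,y)$.

We use the theorem of L.\,W.~Green~\cite{green}: \emph{if on a complete simply connected surface the first conjugate time has the same finite value for all unit tangent vectors, then the surface is a round sphere.}

\begin{lemma}
\label{lemma-round}
If a non-empty open subset of $\Lambda^\circ$ consists of degenerate points, then $M$ is a round sphere.
\end{lemma}

\begin{proof}
At a degenerate point of $\Lambda^\circ$ the point $y$ is the cut point of $x$ in the direction $\xi$. So the continuous map $(x,y,\xi)\mapsto\xi\in TM$ is injective on our open subset. By invariance of domain it is open. Denote by $\gamma_v$ the geodesic with initial velocity $v$. We obtain a connected open set $W$ of unit vectors and a continuous function $T$ on $W$ such that $\gamma_v$ and $\gamma_{-v}$ are minimizers on $[0,T(v)]$ and meet at the time $T(v)$.

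These minimizers start in opposite directions. By statement~(ii) they arrive in opposite directions. Hence $e^{2T(v)\Hl}v=v$ for $v\in W$. By the implicit function theorem $T$ is smooth. The map $v\mapsto e^{2T(v)\Hl}v$ pulls the canonical contact form $\alpha$ of the unit tangent bundle back to $\alpha+2\,dT$. So $T$ is constant. By analyticity $e^{2T\Hl}$ is the identity on the whole unit tangent bundle.

Since $M$ is orientable, a normal Jacobi field along $\gamma_v$ is given by a $2T$-periodic scalar function. Let $j_v$ be the one with $j_v(0)=0$ and $j_v'(0)=1$. For $v\in W$ minimality gives $j_v>0$ on $(0,T)$ and $j_v<0$ on $(-T,0)$. As $j_v(T)=j_v(-T)$, we get $j_v(T)=0$. By analyticity $j_v(T)=0$ for all unit vectors $v$. The zeros of $j_v$ are simple, so their number in $(0,T)$ is locally constant in $v$, and hence is zero. Green's theorem applies.
\end{proof}

We can now finish the proof. The statement is clear if the curvature of $M$ is constant or if there are no cut pairs, so we exclude these cases. By Lemmas~\ref{lemma-closure} and~\ref{lemma-round}, the set $\Lambda^\circ$ is non-empty, and every cut pair is a limit of pairs $(x,y)$ that lie under non-degenerate points of $\Lambda^\circ$. The isometry group acts properly. Hence, by Lemma~\ref{lemma-isometry}, the two points of every cut pair lie in one orbit. For the same reason it is enough to interchange the points $x,y$ of a pair that lies under a non-degenerate point.

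\emph{Existence of a Killing field.} Suppose that the isometry group is discrete. Then the cut locus of every point is discrete. The cut time is a continuous function of a unit vector with values in $(0,+\infty]$. So on the unit circle of $T_xM$ the cut point and the cut time are locally constant wherever the latter is finite. It follows that a non-empty cut locus is a single point, at which all geodesics from $x$ arrive as minimizers. Then $M$ is compact, and this holds for every $x$. But in this case all points of $\Lambda^\circ$ are degenerate, contrary to Lemma~\ref{lemma-round}.

Thus there is a non-zero Killing field $K$. It is unique up to a factor, since the curvature is analytic and non-constant. The metric has the form
$$
d\rho^2+m(\rho)^2d\theta^2,\qquad K=\partial_\theta.
$$
Indeed, if $K$ has a zero, then $M$ is a plane or a sphere of revolution, and $(\rho,\theta)$ are polar coordinates. If $K$ has no zeros, then we apply its flow to a geodesic orthogonal to $K$. This gives a local isometry from $\R^2$ with a complete metric of the above form to $M$. It is a covering, and hence an isometry.

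\emph{Construction of the interchanging isometry.} Let $\Phi$ be given by Lemma~\ref{lemma-isometry}. We have $\Phi_*K=cK$ for a constant $c$. So $\Phi$ acts on the coordinate $\rho$ by an isometry $\psi$ of its range, and $|c|\,m(\psi(\rho))=m(\rho)$. If $\psi^2=\id$, then $|c|=1$, and
$$
(\rho,\theta)\mapsto(\psi(\rho),\ \theta(x)+\theta(y)-\theta)
$$
is an isometry that interchanges $x$ and $y=\Phi(x)$.

It remains to exclude the case $\psi(\rho)=\rho+a$ with $a\neq0$. In this case $(\rho,\theta)$ ranges over $\R^2$. Extend a minimizer from $x$ to $y$ to a geodesic $\gamma$. Since $d_x\Phi=A_{x,y}$, we have $\Phi(\gamma(t))=\gamma(t+T)$. So $\rho(t+T)=\rho(t)+a$ along $\gamma$. If $\dot\rho$ vanished at some instant, then $\rho(t)$ would be even with respect to this instant, which is impossible. Hence $\rho$ is strictly monotone, and
$$
\theta(y)-\theta(x)=\frac{a}{|a|}\int_{\rho(x)}^{\rho(x)+a}\frac{\nu\,d\rho}{m\sqrt{m^2-\nu^2}},
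$$
where $\nu=m^2\dot\theta$ is the Clairaut constant of $\gamma$. The right-hand side is strictly increasing in $\nu$. So there is only one minimizer from $x$ to $y$, while $(x,y)$ is a Maxwell pair. This contradiction proves Theorem~\ref{th-surfaces}. \hfill$\Box$

\section{\label{section-carnot}Equioptimality on Carnot groups}

Denote by $N_{r,s}$ the free Carnot group of rank $r$ and step $s$. Its admissible curves are the horizontal lifts of Lipschitz curves in the Euclidean space $\R^r$, and lifting preserves length. The coordinates of the endpoint of a horizontal lift are the iterated integrals of the curve up to order $s$. So, for a fixed initial point, the integral of a one-form with polynomial coefficients of degree less than $s$ is a smooth function of the endpoint in $N_{r,s}$.

Write points of $\R^r$ as $z=(x,y)\in\R^{r-1}\times\R$. Let $F(x)$ be a polynomial of degree less than $s$. The solutions of the system
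\begin{equation}
\label{eq-system}
\ddot x=-F(x)\nabla F(x),\qquad\dot y=F(x),\qquad|\dot x|^2+F(x)^2=1
\end{equation}
are critical points of the functional
\begin{equation}
\label{eq-action}
\int\Bigl(\frac12|\dot z|^2-F(x)\dot y\Bigr)dt
\end{equation}
on curves with fixed ends in $\R^r$. By the Lagrange multiplier rule their horizontal lifts are geodesics of $N_{r,s}$.

For $r=2$ such curves were studied by A.~Bravo-Doddoli and R.~Montgomery~\cite{bravo-montgomery} as geodesics of jet spaces. They used a calibration of the kind below and showed that geodesics that turn back are not globally minimizing. For blowdowns of geodesics in general Carnot groups see~\cite{hakavuori-ledonne}.

\begin{lemma}
\label{lemma-ray}
Let $s\geqslant3$, and let $F$ have a non-degenerate local maximum $F(0)=1$. Consider a solution of~\eqref{eq-system} with $x(t)\to0$ as $t\to+\infty$. Then the corresponding geodesic $\gamma$ satisfies $\tcut(\gamma,\tau)=+\infty$ for all large $\tau$.
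\end{lemma}

\begin{proof}
The point $x=\dot x=0$ is a hyperbolic equilibrium of the first equation in~\eqref{eq-system}. Our solution lies on its stable manifold, so $x(t)$ decays exponentially. The local stable manifold is a Lagrangian graph $\dot x=\nabla W(x)$ over a ball $U$ centered at zero, and $|\nabla W|^2+F^2=1$. Hence the form $\beta=dW+F\,dy$ has norm one on $U\times\R$, and $\beta(\dot z(t))=1$ for large $t$.

Fix a small $\delta>0$. For large $\tau$ we have
$$
|x(\tau)|^2\leqslant\delta,\qquad\int_\tau^\infty(1-F(x))\,dt\leqslant\delta,\qquad\int_\tau^\infty|x|^2dt\leqslant\delta.
$$
Let $(X,Y):[0,L]\to\R^r$ be the projection of a minimizer from $\gamma(\tau)$ to $\gamma(\tau+T)$, so $L\leqslant T$. The curves $(X,Y)$ and $z|_{[\tau,\tau+T]}$ have the same ends and the same integrals of the forms $|x|^2dy$ and $F\,dy$. Therefore
$$
\int_0^L(1-\dot Y)\,dt\leqslant\delta,\qquad\int_0^L|\dot X|^2dt=\int_0^L(1-\dot Y^2)\,dt\leqslant2\delta.
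$$
Put $R=\max|X|^2$. Then
$$
\int_0^L|X|^2dt=\int_0^L|X|^2\dot Y\,dt+\int_0^L|X|^2(1-\dot Y)\,dt\leqslant\delta(1+R).
$$
By the Cauchy--Schwarz inequality,
$$
R\leqslant\delta+2\int_0^L|X||\dot X|\,dt\leqslant\delta+2\sqrt2\,\delta\sqrt{1+R}\leqslant\delta+3\delta(1+R).
$$
So $R\leqslant4\delta/(1-3\delta)$. This bound does not depend on $T$, and for small $\delta$ it keeps the curve $(X,Y)$ in $U\times\R$. The form $\beta$ has the same integral $T$ over both curves. Since $|\beta|=1$, we get $L\geqslant T$.
\end{proof}

In step three we will apply a second order condition. For this we need to know that a geodesic is not abnormal.

\begin{lemma}
\label{lemma-normal}
Let $r=s=3$ and $F=1-x_1^2-ax_2^2$ with $a>1$. Consider a solution of~\eqref{eq-system} such that $x(t)\to0$ as $t\to+\infty$ and neither $x_1$ nor $x_2$ is identically zero. Then the corresponding geodesic is not abnormal.
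\end{lemma}

\begin{proof}
Let $e_1,e_2,e_3$ be the left-invariant fields that generate the Lie algebra. Suppose that $\lambda$ is an abnormal lift, and put $h_{ij}=\lambda([e_i,e_j])$. The functions $\lambda([e_k,[e_i,e_j]])$ are constant, and $\dot h_{ij}=\sum_k\dot z_k\lambda([e_k,[e_i,e_j]])$. Hence $(h_{23},h_{31},h_{12})=B(z(t))$, where $B$ is an affine vector field on $\R^3$ whose linear part consists of these constants. The Jacobi identity gives $\mathrm{div}\,B=0$. Since $\lambda(e_i)\equiv0$ and $\lambda\neq0$, we have $B\neq0$. Differentiating the equalities $\lambda(e_i)\equiv0$, we get $B(z)\times\dot z=0$. In particular,
\begin{equation}
\label{eq-abnormal}
B_1\dot y=B_3\dot x_1,\qquad B_2\dot y=B_3\dot x_2.
\end{equation}
By analyticity these equalities hold for all $t$.

We have $\ddot x_1=2Fx_1$ and $\ddot x_2=2aFx_2$, where $F=\dot y$ tends to $1$ exponentially. So, as $t\to+\infty$,
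$$
y=t+O(1),\qquad x_i\sim c_ie^{-\mu_it},\qquad\dot x_i/x_i\to-\mu_i,
$$
with $c_i\neq0$ and $\mu_1=\sqrt2<\mu_2=\sqrt{2a}$.

The right-hand sides of~\eqref{eq-abnormal} tend to zero. Hence $B_i=m_{i1}x_1+m_{i2}x_2$ for $i=1,2$. Dividing the first equality by $x_1$, we see that $B_3$ is bounded along the curve. So $B_3=b_0+b_1x_1+b_2x_2$, and $m_{11}=-\mu_1b_0$. The second equality gives $m_{21}=0$ and $m_{22}=-\mu_2b_0$. From $\mathrm{div}\,B=m_{11}+m_{22}=0$ we obtain $b_0=m_{11}=m_{22}=0$.

Now $B_2=0$, so $b_1x_1+b_2x_2$ vanishes along the curve, and $b_1=b_2=0$. Finally, the first equality gives $m_{12}=0$. Thus $B=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-free}]
For $s\leqslant2$ the control of a geodesic is $e^{tJ}u(0)$ with a skew-symmetric matrix $J$. The rotation $e^{\tau J}$ extends to a symmetry of type~(a) that shifts this control by $\tau$. So all geodesics are equioptimal, as noted in~\cite{pod-hom}. For $(r,s)=(2,3)$ equioptimality is~\cite[Corollary~4.4]{cartan}.

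For $r'<r$ the group $N_{r',s}$ is a subgroup of $N_{r,s}$, and the homomorphism that kills the other generators is a $1$-Lipschitz retraction onto it. So geodesics of $N_{r',s}$ are geodesics of $N_{r,s}$ with the same cut times. It remains to consider two cases. In each of them it is enough to find a geodesic as in Lemma~\ref{lemma-ray} that has a non-minimizing arc.

\emph{The case $r=2$, $s\geqslant4$.} Take $F(x)=1-6x^2+4x^3$. This function decreases from $1$ to $-1$ on $[0,1]$ and has critical points at both ends. So system~\eqref{eq-system} has a solution with $x(-\infty)=1$ and $x(+\infty)=0$. For it $\dot z(t)\to(0,\pm1)$ as $t\to\pm\infty$.

Translate the arc $\gamma|_{[-T,T]}$ to the identity and apply the dilation with the factor $1/T$. The resulting curve has the control $\dot z(Tt)$, $t\in[-1,1]$. As $T\to\infty$, this control converges in $L^2$ to $(0,\mathrm{sgn}\,t)$. The trajectory of the limit control goes along a segment and returns to the identity. Hence $d(\gamma(-T),\gamma(T))/T\to0$, and for large $T$ the arc is not a minimizer.

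\emph{The case $r=s=3$.} Take $F=1-x_1^2-ax_2^2$. For every $a$ system~\eqref{eq-system} has the planar solution
$$
x_1=\frac{\sqrt2}{\cosh(\sqrt2\,t)},\qquad x_2=0,
$$
on which $F=-1$ at $t=0$. Choose $b\in(0,1)$ such that $F<-\frac12$ on this solution for $|t|\leqslant b$. Then choose $a>(6\pi/b)^2$.

The planar solution lies on the stable manifold of the equilibrium, and near the equilibrium this manifold is a graph over the plane $(x_1,x_2)$. Move a point of the solution slightly along this graph in the direction of $x_2$. We get a solution that satisfies the hypotheses of Lemmas~\ref{lemma-ray} and~\ref{lemma-normal} and still has $F<-\frac12$ for $|t|\leqslant b$.

Suppose that the arc $\gamma|_{[-b,b]}$ of the corresponding geodesic is a minimizer. Consider the affine space of $H^1$-curves in $\R^3$ with the same ends as $z|_{[-b,b]}$. The arc is not abnormal, and $\dim N_{3,3}=14$. So near $z$ the curves whose horizontal lifts have the same ends as this arc form a submanifold of codimension $11$. On this submanifold the functional~\eqref{eq-action} differs from the energy by a constant, and thus has a minimum at $z$. Since $z$ is a critical point of~\eqref{eq-action} on the whole affine space, the negative index of its second variation is at most $11$.

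But for a variation $h\in H^1_0[-b,b]$ of the coordinate $x_2$ the second variation equals
$$
\int_{-b}^b(\dot h^2+2aFh^2)\,dt\leqslant\int_{-b}^b(\dot h^2-ah^2)\,dt.
$$
By the choice of $a$ it is negative definite on the span of the functions $\sin\frac{\pi k(t+b)}{2b}$, $k=1,\dots,12$. This contradiction completes the proof.
\end{proof}

\begin{remark}
In the case $r=2$ we used only the integrals of the forms $x^kdy$ with $k\leqslant3$. So the same geodesic is not equioptimal in the jet groups $J^k(\R,\R)$, $k\geqslant3$. The first of them has the growth vector $(2,3,4,5)$ and follows the Engel group $J^2(\R,\R)$ in this series.
\end{remark}

The positive part of Theorem~\ref{th-free} does not extend to non-free groups of step two, even in the absence of abnormal minimizers.

\begin{example}
Consider the Carnot group with the growth vector $(4,7)$ given by the system
$$
\dot x=u\in\R^4,\qquad\dot w_j=\tfrac12\omega_j(x,u),\qquad j=1,2,3,
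$$
where $u$ has the standard Euclidean norm and
\begin{gather*}
\omega_1=2\,dx_1\wedge dx_2+dx_3\wedge dx_4,\qquad\omega_2=2\,dx_1\wedge dx_3-dx_2\wedge dx_4,\\
\omega_3=dx_1\wedge dx_4+dx_2\wedge dx_3.
\end{gather*}
The Pfaffian of $\sum c_j\omega_j$ equals $2c_1^2+2c_2^2+c_3^2$, so there are no abnormal minimizers. Identify $\R^4$ with $\mathbb C^2$ by means of $(x_1+ix_2,\,x_3+ix_4)$, and consider the trajectories from the identity with the controls
$$
u_{a,b}(t)=(ae^{2\pi it},\,be^{\pi it}),\qquad t\in[-\tfrac12,\tfrac12],\qquad a,b\in\mathbb C.
$$
These controls are critical points of the quadratic functional $\frac12\int|u|^2dt-\pi w_1(\frac12)$ with $x(\frac12)$ fixed. By the isoperimetric inequality this functional is non-negative on closed curves $x(t)$, and there it vanishes only for the controls $u_{a,0}$. So $u_{a,b}$ is optimal, and every other optimal control of constant norm with the same endpoint is $u_{a',b}$ with $|a'|=|a|$.

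At the endpoint $x$ and $w_1$ depend only on $b$ and $|a|$, and direct integration gives
$$
w_2=\frac{2}{\pi^2}\re b\,\im a,\qquad w_3=-\frac{2}{3\pi^2}\re(ab).
$$
Thus $u_{1,i}$ and $u_{-1,i}$ lead to the same point, and the arc with the control $u_{1,i}$ ends at its cut point.

A shift of time by $\tau\in(0,1)$ replaces $(1,i)$ by $(e^{2\pi i\tau},ie^{\pi i\tau})$. Now $\re b\neq0$, so the real linear map $a\mapsto(w_2,w_3)$ is injective. Hence the shifted arc is the only minimizer between its ends, and the second variation is positive definite on the kernel of the differential of the endpoint map. In the absence of abnormal minimizers a cut point is conjugate or is reached by two minimizers~\cite[Theorem~8.72]{abb}. So the shifted arc ends before its cut point, and the geodesic is not equioptimal. By Theorem~\ref{th-symmetry}, this group has a Maxwell pair whose points cannot be interchanged by any isometry.
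\end{example}

\end{document}
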